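# Complete Strong Structural Controllability with Positive Weights: The Worst-Case Gap to Zero Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of $n$ nodes under weighted Laplacian dynamics. We ask how many leaders could be saved by an exact test for complete strong structural controllability (SSC), that is, controllability under all positive weights. The distance-based, zero-forcing-based, and combined bounds studied by Yazıcıoğlu, Shabbir, Abbas, and Koutsoukos certify complete SSC only when the leaders form a zero forcing set. We show that if $m<n$ leaders achieve complete SSC, then adding fewer than half of the followers gives a zero forcing set. Hence no improved bound can double the largest number of followers for which complete SSC is certified, and the factor two is best possible. We also show that the largest zero forcing number of an $n$-node network in which $m$ leaders achieve complete SSC is $c_mn+O(m^2)$, where $c_m=0$ for $m\le2$, $c_m=1/3$ for $3\le m\le6$, and $c_m=3/7$ for every $m\ge7$. The upper bounds hold for directed networks and for undirected networks with symmetric weights, and the matching examples are undirected. Along the way, we prove that a $k$-node digraph without even directed cycles has a feedback vertex set of size at most $3k/7$.

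## I. Introduction

In a diffusively coupled network, the interaction graph is often known while the coupling strengths are not. It is then natural to look for a small set of input nodes, or leaders, that makes the network controllable for every choice of positive weights. Two standard tools for this task are *distances* [2] and *zero forcing* [3]–[5]; see [6] for a recent survey. Yazıcıoğlu et al. [1] compared the resulting lower bounds on the controllable dimension and merged them into a stronger one. They also proved that any leader set certified as completely controlling by distances is a zero forcing set. Zero forcing is an exact test when the system matrix may have arbitrary signs and an arbitrary diagonal [4]. When the signs are known, it has been refined by *balancing sets* [7] and *signed zero forcing* [8], [9]. We are not aware of an earlier sharp limit on what such refinements can gain.

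In this paper, we replace the distance hypothesis in the theorem of [1] by complete strong structural controllability (SSC) itself. The conclusions therefore apply to every valid bound. Let $Z(G)$ be the zero forcing number, which is the least number of leaders with which the bounds in [1] can certify complete SSC. If $m<n$ leaders achieve complete SSC, we show that

$$n-m\le 2\,(n-Z(G))-1,$$

with equality for infinitely many networks. These networks have many leaders, and a different answer emerges when leaders are few. For given $n$ and $m$, the largest possible $Z(G)$ is

$$c_mn+O(m^2),\qquad c_m=\begin{cases}0,&m\le2,\\ 1/3,&3\le m\le6,\\ 3/7,&m\ge7.\end{cases}\tag{1}$$

Thus seven leaders can control a network on which the bounds in [1] require at least $3n/7$ leaders, wherever they are placed. The example is built from the Fano plane, and no network controlled by $o(\sqrt n)$ leaders has an asymptotically larger gap.

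The proofs use sign-solvability [10], [11], Tucker's lemma [12], and the theory of digraphs without even cycles [13]–[16]. For such digraphs on $k$ nodes, the coloring theorem of Garlet Millani, Steiner, and Wiederrecht [17] gives a feedback vertex set of size at most $k/2$. We lower this to the optimal $3k/7$.

Section II collects definitions and known results. Section III proves the bound for arbitrary leader sets, and Section IV sharpens it for few leaders. Section V constructs the extremal networks, and Section VI concludes.

## II. Preliminaries

### A. Graph Basics

Let $G=(V,E)$ be a directed graph on $n$ nodes without loops or parallel edges. An edge $(u,v)$ means that $u$ is influenced by $v$. The *in-neighborhood* of $v$ is $\mathcal N(v)=\{u:(u,v)\in E\}$. The graph is *undirected* if the reverse of every edge is also an edge. Cycles are always directed, and two opposite edges form a cycle of length two.

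### B. System Model

Given positive weights $w:E\to\mathbb R^+$ and a set $V_\ell\subseteq V$ of $m\ge1$ *leaders*, the dynamics are

$$\dot x=-L_wx+B\mathbf u,\qquad (L_wx)_u=\sum_{v:(u,v)\in E}w(u,v)(x_u-x_v).$$

The columns of $B$ are the unit vectors of the leaders. All other nodes are *followers*.

### C. Strong Structural Controllability

As in [1], let

$$\gamma(G,V_\ell)=\min_w\ \operatorname{rank}\begin{bmatrix}B&L_wB&\cdots&L_w^{n-1}B\end{bmatrix}.$$

The leaders *achieve complete SSC* if $\gamma(G,V_\ell)=n$. By the Popov–Belevitch–Hautus (PBH) test, this fails exactly when some $L_w$ has a left eigenvector that vanishes on $V_\ell$. Every left eigenvector $y$ of $L_w$ satisfies

$$y_v=0\ \Longrightarrow\ \sum_{u\in\mathcal N(v)}w(u,v)\,y_u=0.\tag{2}$$

**Remark 2.1.** For undirected graphs, one may prefer to allow only symmetric weights. All our results hold under either convention. The upper bounds use controllability only in Lemma 3.1, which treats both cases. The examples are controllable under all positive weights, symmetric or not.

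### D. Bounds Based on Distances and Zero Forcing

**Definition** (*Zero Forcing*). Color a set $S\subseteq V$ black and the other nodes white. A black node with exactly one white in-neighbor *infects* that neighbor, turning it black. The final black set is $\operatorname{dset}(G,S)$, and $S$ is a *zero forcing set* (ZFS) if $\operatorname{dset}(G,S)=V$. The minimum size of a ZFS is $Z(G)$.

The zero-forcing-based bound is $\zeta(G,V_\ell)=|\operatorname{dset}(G,V_\ell)|$. The distance-based bound $\delta(G,V_\ell)$ is the maximum length of a sequence of nodes in which each node has a finite distance to some leader and is strictly closer to that leader than all later nodes.

**Theorem 2.2** [1]. *For any $G$ and $V_\ell$,*

$$\max\{\delta(G,V_\ell),\zeta(G,V_\ell)\}\le\delta(G,\operatorname{dset}(G,V_\ell))\le\gamma(G,V_\ell).$$

*Moreover, if $\delta(G,V_\ell)=n$, then $V_\ell$ is a ZFS.*

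Applying the last statement to $\operatorname{dset}(G,V_\ell)$ shows that the combined bound $\delta(G,\operatorname{dset}(G,V_\ell))$ equals $n$ if and only if $V_\ell$ is a ZFS. We measure how far the leaders are from this condition by

$$\alpha(G,V_\ell)=\min\{|X|:X\subseteq V\setminus V_\ell,\ V_\ell\cup X\text{ is a ZFS}\}.$$

Clearly,

$$Z(G)\le m+\alpha(G,V_\ell).\tag{3}$$

### E. L-matrices

Let $M$ be a $0/1$ matrix with $k\ge1$ columns. A *realization* of $M$ replaces its ones by arbitrary positive numbers. For a set $P$ of columns, let $\rho(P)$ be the set of rows having a one in some column of $P$. A pair $(P,N)$ of disjoint column sets is *balanced* if $\rho(P)=\rho(N)$.

**Definition** (*L-matrix*). $M$ is an *L-matrix* if $(\emptyset,\emptyset)$ is its only balanced pair.

Equivalently, every realization has linearly independent columns. Indeed, the positive and negative supports of a real kernel vector form a balanced pair. Conversely, given a balanced pair, the entries can be chosen row by row to annihilate $\mathbf 1_P-\mathbf 1_N$. Up to transposition, this is the nonnegative case of the notion in [10], [11]. In particular, an L-matrix has at least $k$ rows.

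**Definition** (*Triangular Rank*). Let $h(M)$ be the largest $h$ for which there are rows $v_1,\dots,v_h$ and columns $u_1,\dots,u_h$ with

$$M_{v_iu_i}=1,\qquad M_{v_iu_j}=0\quad(j>i).\tag{4}$$

The *deficiency* of $M$ is $\operatorname{def}(M)=k-h(M)$.

### F. Combinatorial Tools

**Theorem 2.3** (Tucker's lemma; see [12]). *Suppose that every pair $(P,N)\ne(\emptyset,\emptyset)$ of disjoint subsets of a $k$-element set has a label $\phi(P,N)\in\{\pm1,\dots,\pm q\}$, with $\phi(N,P)=-\phi(P,N)$. If $\phi(P,N)\ne-\phi(P',N')$ whenever $P\subseteq P'$ and $N\subseteq N'$, then $k\le q$.*

A *feedback vertex set* of a digraph $D$ is a set of nodes meeting every cycle. Let $\tau(D)$ be its minimum size, and let $\nu(D)$ be the maximum number of node-disjoint cycles. A digraph is *strongly 2-connected* if it has at least three nodes and is strongly connected after deleting any set of at most one node.

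A *minor* of $D$ is obtained from a subdigraph by repeatedly contracting an edge that is the only edge leaving its tail or the only edge entering its head. An *odd double circuit* is an undirected circuit of odd length at least three, with every edge taken in both directions. We call $D$ *non-even* if it has no odd double circuit as a minor. Finally, $F_7$ is the seven-node digraph obtained by directing the incidence graph of the Fano plane from points to lines and contracting a perfect matching. It has $\tau(F_7)=3$ [16].

**Theorem 2.4** [13]–[16]. *Let $D$ be a digraph without loops or parallel edges.*

*(a) If $D$ has no cycle of even length, then $D$ is non-even.*

*(b) If $D$ is non-even and has no $F_7$ minor, then $\tau(D)=\nu(D)$.*

*(c) If $D$ is non-even and strongly 2-connected, then $\tau(D)=\nu(D)$ or $D\cong F_7$.*

Part (a) is from [13], and (b) is [16, Theorem 1.1]. Part (c) is the combination of (b) with [16, Proposition 5.2 and Theorems 5.3–5.4], which rest on the structure theorem of [14], [15].

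## III. Comparison of Complete SSC and Zero Forcing

We first split a controllable network into blocks described by L-matrices. We then bound the number of extra black nodes that zero forcing needs in each block.

### A. Decomposition into Blocks

The first lemma uses a sign-balancing argument in the spirit of [7]–[9]. Some care is needed because the diagonal of a Laplacian cannot be chosen freely.

**Lemma 3.1.** *Suppose that $V_\ell$ achieves complete SSC and $V_\ell\subseteq S\subsetneq V$. Then there are nonempty sets $R\subseteq S$ and $C\subseteq V\setminus S$ such that*

1. *$\emptyset\ne\mathcal N(v)\setminus S\subseteq C$ for every $v\in R$;*
2. *the $R\times C$ matrix with a one in position $(v,u)$ exactly when $u\in\mathcal N(v)$ is an L-matrix.*

*Proof.* Put $W=V\setminus S$. Let $M$ be the $S\times W$ matrix with $M_{vu}=1$ exactly when $u\in\mathcal N(v)$. We have $M\ne0$. Otherwise, the vectors supported on $S$ would form a proper $L_w$-invariant subspace containing the columns of $B$.

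We claim that no balanced pair $(P,N)$ of $M$ has $P\cup N=W$. Suppose that one does, and let $\sigma_u=1$ on $P$ and $\sigma_u=-1$ on $N$. Every $v\in S$ with an in-neighbor in $W$ has in-neighbors of both signs. We can therefore assign numbers $f_{uv}>0$ to the edges from $W$ to $S$ so that

$$\sum_{u\in\mathcal N(v)\cap W}\sigma_uf_{uv}=0\qquad(v\in S).$$

Define $g\in\mathbb R^W$ by $g_u=\sigma_u\sum_vf_{uv}$, summing over the edges from $u$ to $S$. Then $g_u\ne0$ exactly when $u$ has such an edge, so $g\ne0$. Let $L'$ be the unit-weight Laplacian of the induced graph $G[W]$, and put

$$z^T=g^T(\lambda I-L')^{-1}.$$

As $\lambda\to\infty$, we have $\lambda z\to g$. Fix $\lambda$ so large that $z_u$ has sign $\sigma_u$ whenever $g_u\neq0$.

Give weight one to the edges inside $W$, and weight $f_{uv}/|z_u|$ to each edge $(u,v)$ from $W$ to $S$. The edges with tail in $S$ receive arbitrary positive weights. If $G$ is undirected, choose these so that $w$ is symmetric. Let $y$ be $z$ extended by zero on $S$. Then

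$$(y^TL_w)_v=-\sum_{u\in\mathcal N(v)\cap W}\sigma_uf_{uv}=0\qquad(v\in S),$$

$$(y^TL_w)_u=(z^TL')_u+g_u=\lambda y_u\qquad(u\in W).$$

Thus $y$ is a left eigenvector vanishing on the leaders. This contradicts complete SSC and proves the claim.

Now choose a balanced pair $(P,N)$, possibly $(\emptyset,\emptyset)$, with $P\cup N$ maximal. By the claim, $C=W\setminus(P\cup N)$ is nonempty. Let $R=\rho(W)\setminus\rho(P)$. Since $\rho(P)=\rho(N)$, condition 1 holds. If the $R\times C$ submatrix had a balanced pair $(P',N')\ne(\emptyset,\emptyset)$, then $(P\cup P',N\cup N')$ would be a larger balanced pair of $M$. Hence condition 2 holds, and in particular $R\ne\emptyset$. ∎

**Lemma 3.2.** *If $m<n$ leaders achieve complete SSC, then there are L-matrices $M_1,\dots,M_b$, where $M_j$ has $r_j$ rows and $k_j$ columns, such that*

$$\sum_{j=1}^bk_j=n-m,\qquad \alpha(G,V_\ell)\le\sum_{j=1}^b\operatorname{def}(M_j).\tag{5}$$

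*Moreover, $k_j\le r_j\le m$ for every $j$, and the $i$th nonsquare matrix in the list has at most $m-i$ columns.*

*Proof.* Start with $S_0=V_\ell$. As long as $S_{j-1}\ne V$, apply Lemma 3.1 to $S_{j-1}$. This gives $R_j$, $C_j$, and an L-matrix $M_j$. Set $S_j=S_{j-1}\cup C_j$. The sets $C_j$ partition the followers.

In each $M_j$, choose rows and columns satisfying (4) with $h=h(M_j)$. Add the other $\operatorname{def}(M_j)$ nodes of $C_j$ to the initial black set. Once $S_{j-1}$ and $u_1,\dots,u_{i-1}$ are black, the only possible white in-neighbor of $v_i$ is $u_i$, so $u_i$ becomes black. By induction, every $S_j$ becomes black. This proves (5).

Call a node of $S_j$ *active at stage $j$* if it has an in-neighbor outside $S_j$, and let $a_j$ count these nodes. The nodes of $R_j$ are active at stage $j-1$ and inactive at stage $j$. Inactive nodes of $S_{j-1}$ remain inactive. Therefore

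$$a_0\le m,\qquad k_j\le r_j\le a_{j-1},\qquad a_j\le a_{j-1}-r_j+k_j.$$

So $a_j$ never increases, and it decreases at every nonsquare matrix. If $M_j$ is the $i$th such matrix, then $k_j\le a_{j-1}-1\le m-i$. ∎

### B. A Bound for Any Number of Leaders

Lindström [18] showed that a $0/1$ matrix with more columns than rows has a nontrivial balanced pair. We need a version in which the triangular rank replaces the number of rows. The proof follows the labeling method of Matoušek [12].

**Theorem 3.3.** *Every L-matrix $M$ with $k$ columns satisfies $k\le2h(M)-1$. Equivalently, $\operatorname{def}(M)\le(k-1)/2$.*

*Proof.* Let $\mathcal U$ be the family of all sets $\rho(P)$. For $X\in\mathcal U$, let $\eta(X)$ be the maximum length $t$ of a chain

$$\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_t=X$$

in $\mathcal U$. The function $\eta$ is strictly increasing with respect to inclusion.

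Given such a chain, choose a row $v_i\in X_i\setminus X_{i-1}$ for each $i\ge1$. Since $X_i\in\mathcal U$, some column $u_i$ satisfies $v_i\in\rho(\{u_i\})\subseteq X_i$. Then $M_{v_iu_i}=1$, and $M_{v_iu_j}=0$ for $j<i$. Reversing the order gives (4). Hence $\eta\le h(M)$, with strict inequality except possibly at the unique largest member of $\mathcal U$.

Fix a linear order on $\mathcal U$. For disjoint column sets $P,N$, not both empty, we have $\rho(P)\ne\rho(N)$. Define

$$\phi(P,N)=\pm\big(\eta(\rho(P))+\eta(\rho(N))\big),$$

taking the plus sign exactly when $\rho(P)$ precedes $\rho(N)$. Then $\phi(N,P)=-\phi(P,N)$. The two sets cannot both be empty or both be the largest member of $\mathcal U$, so $1\le|\phi|\le2h(M)-1$.

Suppose that $P\subseteq P'$, $N\subseteq N'$, and the two labels have the same absolute value. Strict monotonicity of $\eta$ gives $\rho(P)=\rho(P')$ and $\rho(N)=\rho(N')$, so the labels are equal. Theorem 2.3 now yields $k\le2h(M)-1$. ∎

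**Theorem 3.4.** *If a set $V_\ell$ of $m<n$ leaders achieves complete SSC, then*

$$\alpha(G,V_\ell)\le\frac{n-m-1}{2}\qquad\text{and}\qquad n-m\le2\,(n-Z(G))-1.\tag{6}$$

*If also $m\le2$, then $V_\ell$ is a ZFS.*

*Proof.* By (5) and Theorem 3.3, $\alpha(G,V_\ell)\le(n-m-b)/2$, where $b\ge1$. The second inequality follows from (3). If $m\le2$, then every $k_j\le2$. Each $\operatorname{def}(M_j)$ is then a nonnegative integer at most $1/2$, so $\alpha(G,V_\ell)=0$. ∎

**Remark 3.5.** For at most two leaders, the zero-forcing-based and combined bounds are therefore exact tests for complete SSC. Section V shows that this fails for three leaders.

## IV. Sharper Bound for Few Leaders

By Lemma 3.2, only $O(m^2)$ followers lie in nonsquare blocks. Square L-matrices correspond to digraphs without even cycles, and their deficiency is bounded by the size of a feedback vertex set. We begin by bounding that size.

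The induction uses the decomposition at a single node found in [16], [17]. This operation can create cycles of length two. We allow for them by marking some nodes and counting those nodes twice.

**Theorem 4.1.** *Let $D$ be a loopless non-even digraph on $k\ge1$ nodes, and let $H$ be a set of nodes meeting every cycle of length two. Then*

$$7\tau(D)\le\begin{cases}3k,&H=\emptyset,\\ 3(k+|H|)-2,&H\ne\emptyset.\end{cases}\tag{7}$$

*In particular, a loopless digraph without even cycles has $\tau(D)\le3k/7$.*

*Proof.* We use induction on $k$, and we may discard parallel edges. Write $p(X)=|X|+|X\cap H|$ and $p=p(V(D))$. There are four cases.

*Case 1: $\tau(D)=\nu(D)$.* This includes $k\le2$. The node set $X$ of any cycle has $p(X)\ge3$, so $3\tau(D)\le p$. If $\tau(D)\ge1$, then $7\tau(D)\le9\tau(D)-2\le3p-2$. If $\tau(D)=0$, then $7\tau(D)\le 3p-2$ because $p\ge1$.

*Case 2: $D\cong F_7$.* Here $7\tau(D)=21=3k$. If $H\ne\emptyset$, then $3p-2\ge22$.

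*Case 3: $\tau(D)\le\tau(D[Y_1])+\tau(D[Y_2])$ for some partition of $V(D)$ into nonempty sets $Y_1,Y_2$.* Apply the induction hypothesis to each $D[Y_i]$ with the set $H\cap Y_i$, and add the two inequalities. If $H\neq\emptyset$, at least one of them supplies the term $-2$.

*Case 4: none of the above.* Since Case 3 fails, $D$ is strongly connected. Since Cases 1 and 2 fail, $k\ge3$ and, by Theorem 2.4(c), $D$ is not strongly 2-connected. Hence there are a node $v$ and a partition of the other nodes into nonempty sets $X_1,X_2$ with no edge from $X_2$ to $X_1$. Put $t_i=\tau(D[X_i])$. A cycle meeting both sets consists of $v$, a path in $X_1$, and a path in $X_2$. Thus

$$\tau(D)\le t_1+t_2+1.\tag{8}$$

Form $D_i$ by identifying $X_{3-i}\cup\{v\}$ into the single node $v$ and discarding loops. Each $D_i$ is a minor of $D$. To see this for $D_1$, note that every node of $X_2$ has a path to $v$ inside $X_2\cup\{v\}$. Among the edges inside this set, keep only a spanning tree directed toward $v$. Each node of $X_2$ then has exactly one outgoing edge, so the tree can be contracted. The argument for $D_2$ is the same with directions reversed. Consequently, both $D_i$ are non-even and have fewer than $k$ nodes.

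We claim that $\tau(D_i)\ge t_i+1$. Otherwise, $D_i$ has a feedback vertex set $F$ of size at most $t_i$. This set needs $t_i$ nodes in $X_i$, so $F\subseteq X_i$. Every cycle of $D$ that meets $X_i$ maps to a cycle of $D_i$ with the same nodes in $X_i$, and therefore meets $F$. It follows that $\tau(D)\le t_i+\tau(D-X_i)$, which is Case 3. This proves the claim.

The nonempty set $(H\cap X_i)\cup\{v\}$ meets every cycle of length two in $D_i$. By induction,

$$7(t_i+1)\le3\,(p(X_i)+2)-2\qquad(i=1,2).$$

Adding these inequalities and using (8), we obtain

$$7\tau(D)\le3\,(p(X_1)+p(X_2))+1\le3(p-1)+1=3p-2.$$

This proves (7). The last assertion follows from Theorem 2.4(a) with $H=\emptyset$. ∎

**Remark 4.2.** Disjoint copies of $F_7$ attain $3k/7$. Ai et al. [19] obtain the same constant for oriented graphs of maximum degree four. Theorem 4.1 concerns a different class and has no degree restriction.

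**Lemma 4.3.** *A square L-matrix $M$ of order $k$ has $\operatorname{def}(M)\le3k/7$. If $k\le6$, then $\operatorname{def}(M)\le k/3$.*

*Proof.* Since $M$ is nonsingular, we may permute its rows so that the diagonal consists of ones. Let $D$ have an edge $(i,j)$ whenever $i\ne j$ and $M_{ij}=1$.

A classical argument (see [11]) shows that $D$ has no even cycle. Such a cycle, with all other nodes fixed, would give a permutation matrix of determinant $-1$ supported within $M$. Realizations of $M$ come arbitrarily close both to this matrix and to the identity. They form a convex set, so one of them would be singular.

Delete a minimum feedback vertex set of $D$, and order the remaining nodes so that all edges go backward. The corresponding rows and columns satisfy (4). Thus $\operatorname{def}(M)\le\tau(D)\le3k/7$ by Theorem 4.1. If $k\le6$, then $D$ has no $F_7$ minor. All its cycles have length at least three, so Theorem 2.4 gives $\tau(D)=\nu(D)\le k/3$. ∎

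**Theorem 4.4.** *If a set $V_\ell$ of $m$ leaders achieves complete SSC in a network of $n$ nodes, then*

$$\alpha(G,V_\ell)\le\begin{cases}0,&m\le2,\\[2pt] \dfrac{n-m+1}{3},&3\le m\le6,\\[8pt] \dfrac{3(n-m)}{7}+\dfrac{(m-7)(m-8)}{28},&m\ge7.\end{cases}\tag{9}$$

*Proof.* We may assume that $m<n$. Theorem 3.4 covers $m\le2$. For the other cases, take the matrices of Lemma 3.2.

Let $3\le m\le6$. By Lemma 4.3, each square matrix has deficiency at most $k_j/3$. Each nonsquare matrix has $k_j\le5$ and, by Theorem 3.3, deficiency at most $\lfloor(k_j-1)/2\rfloor$. This exceeds $k_j/3$ only when $k_j=5$, and then by $1/3$. Only the first nonsquare matrix can have five columns. Summing in (5) gives the bound.

Let $m\ge7$. Each square matrix has deficiency at most $3k_j/7$. The $i$th nonsquare matrix has deficiency at most

$$\frac{k_j-1}{2}=\frac{3k_j}{7}+\frac{k_j-7}{14}\le\frac{3k_j}{7}+\frac{m-i-7}{14}.$$

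The positive values of $(m-i-7)/14$ over all $i\ge1$ sum to $(m-7)(m-8)/28$. Again (5) gives the bound. ∎

## V. Extremal Networks

We now show that the constants $1/3$ and $3/7$ in (9) cannot be lowered, and that (6) can hold with equality.

### A. Few Leaders

For $q\in\{3,7\}$, define a symmetric $0/1$ matrix $M^{(q)}$, indexed by $\mathbb Z_q$, by

$$M^{(3)}_{ij}=1\iff i\ne j,\qquad M^{(7)}_{ij}=1\iff i+j\in\{1,2,4\}.$$

Call the columns *points* and the supports of the rows *lines*. For $q=3$, the lines are the sides of a triangle. For $q=7$, they form the Fano plane. Each line has three points, each point lies on three lines, two points lie on exactly one line, and two lines meet in exactly one point.

For $t\ge2$, let $G_{q,t}$ be the undirected graph on $\{1,\dots,t\}\times\mathbb Z_q$ whose edges join $(s,i)$ to $(s+1,j)$ whenever $M^{(q)}_{ij}=1$. The nodes with first coordinate $s$ form *layer* $s$. This graph is connected and has maximum degree at most six. The graph $G_{3,t}$ is the tensor product of a path and a triangle, and zero forcing on such products was studied in [20].

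**Theorem 5.1.** *Let $d_3=1$ and $d_7=3$. For $q\in\{3,7\}$ and $t\ge2$, the first layer $V_\ell$ of $G_{q,t}$ achieves complete SSC, while every ZFS has at least $d_q$ nodes in each layer. Consequently,*

$$Z(G_{q,t})\ge d_qt,\qquad\alpha(G_{q,t},V_\ell)=d_q(t-1).$$

*Proof.* We first check that both matrices are L-matrices, a known fact that we include for completeness. The determinant of any realization of $M^{(3)}$ is a sum of two positive terms. Suppose that $M^{(7)}$ has a balanced pair $(P,N)\ne(\emptyset,\emptyset)$. Both sets are then nonempty, and we may assume that $|N|\le3$. For every $u\in P$, the three lines through $u$ all meet $N$. Hence $|N|=3$, and each of these lines contains exactly one point of $N$. But a line through two points of $N$ must also meet $P$, a contradiction.

Let $y$ be a left eigenvector of some $L_w$ that vanishes on layers $1,\dots,s$, where $s<t$. By (2) at the nodes of layer $s$, its restriction to layer $s+1$ lies in the kernel of a realization of $M^{(q)}$. It therefore vanishes there too. By induction, no left eigenvector vanishes on the first layer, and the PBH test gives complete SSC.

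Now suppose that some layer has fewer than $d_q$ initially black nodes. For $q=3$, let $F$ be that whole layer. For $q=7$, choose a line containing the black points of the layer, and let $F$ be its complement in the layer. In both cases $F$ is white and meets every line in zero or two points. The neighbors of any node in this layer form a line or the empty set. So no node has exactly one neighbor in $F$, and no node of $F$ can be the first in $F$ to be infected.

This proves the lower bounds on $Z$ and $\alpha$. The matching upper bound on the integer $\alpha$ follows from (9). ∎

**Theorem 5.2.** *For $1\le m\le n$, let $Z^*(n,m)$ be the largest zero forcing number of an $n$-node network in which some $m$ leaders achieve complete SSC. With $c_m$ as in (1),*

$$c_mn-6\ \le\ Z^*(n,m)\ \le\ c_mn+m+\frac{m^2}{28}.$$

*The same holds if only connected undirected networks of maximum degree at most six are allowed. In particular, $Z^*(n,m)=(3/7+o(1))\,n$ whenever $7\le m=o(\sqrt n)$.*

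*Proof.* The upper bound follows from (3) and (9). A path with a leader at one end gives the lower bound whenever $c_mn\le6$. Otherwise, take $q=3$ if $3\le m\le6$ and $q=7$ if $m\ge7$. Write $n=qt+r$ with $0\le r<q$, so that $t\ge2$.

Start with $G_{q,t}$ and its first layer as leaders. If $r>0$, attach a path of $r$ new nodes to $(1,0)$ and move that leader to the free end. By (2), a left eigenvector vanishing on the leaders vanishes along this path and then on the whole first layer. Hence complete SSC holds as before, and it persists when $m-q$ further leaders are added.

The new nodes have no neighbors in layers $2,\dots,t$. The proof of Theorem 5.1 thus shows that every ZFS has at least $d_q$ nodes in each of these layers. Therefore $Z(G)\ge d_q(t-1)\ge c_mn-6$. ∎

**Remark 5.3.** It is suggested in [1] that the combined bound could be improved by adding or removing links between leaders. Such changes do not affect the derived set, so by Theorem 2.2 the resulting bound still reaches $n$ only for a ZFS. On $G_{7,t}$, it too requires at least $3n/7$ leaders where seven suffice.

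### B. Many Leaders

For $h\ge2$, let $G_h$ be the following undirected graph. Its followers are the elements of $U=\{1,\dots,2h-1\}$, and its leaders are the $h$-element subsets of $U$. The leaders form a clique, and so do the followers. A leader $Q$ is adjacent to a follower $u$ exactly when $u\in Q$.

**Theorem 5.4.** *The leaders of $G_h$ achieve complete SSC, and $Z(G_h)=n-h$. Both inequalities in (6) hold with equality.*

*Proof.* Let $P,N\subseteq U$ be disjoint and not both empty, with $|P|\le|N|$. Then $N\ne\emptyset$ and $|P|\le h-1$, so some $h$-element set meets $N$ and avoids $P$. The leader–follower incidence matrix is therefore an L-matrix. By (2), no left eigenvector vanishes on all leaders, which gives complete SSC.

For the zero forcing number, we use the nullity argument of [3]. Assign to a follower $u$ the vector $a_u=(1,u,\dots,u^{h-1})$. Assign to a leader $Q$ the coefficient vector $a_Q\in\mathbb R^h$ of the polynomial $\prod_{u\in U\setminus Q}(x-u)$. Then $a_Q\cdot a_u\ne0$ exactly when $u\in Q$. Any two follower vectors have positive inner product. So do any two leader vectors, because their entries have the same alternating signs.

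The Gram matrix of these $n$ vectors thus has rank at most $h$, and its nonzero off-diagonal entries are exactly the edges of $G_h$. A kernel vector that vanishes on the black nodes also vanishes on any node they infect. Hence only the zero kernel vector vanishes on a ZFS, and $Z(G_h)\ge n-h$. Since $n-m=2h-1$, inequalities (3) and (6) give

$$n-h\le Z(G_h)\le m+\alpha(G_h,V_\ell)\le m+h-1=n-h.$$

Equality holds throughout. ∎

## VI. Conclusion

We measured how far the bounds in [1] can be improved as certificates of complete SSC under positive weights. For one or two leaders, the combined bound is already exact. For a fixed number of leaders, the worst-case gap is asymptotically $n/3$ from three to six leaders and $3n/7$ from seven onward. For arbitrary leader sets, no certificate can double the largest certified number of followers, and the factor two is optimal.

Two questions remain open here. The error term in (9) comes from nonsquare blocks, and we do not know whether $3/7$ remains the correct constant for all $7\le m=o(n)$. Our upper bounds also require $\gamma(G,V_\ell)=n$, and it would be useful to have versions for networks with a few uncontrollable dimensions.

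## References

[1] Y. Yazıcıoğlu, M. Shabbir, W. Abbas, and X. Koutsoukos, "Strong structural controllability of diffusively coupled networks: Comparison of bounds based on distances and zero forcing," arXiv:2008.07495, 2020.

[2] A. Y. Yazıcıoğlu, W. Abbas, and M. Egerstedt, "Graph distances and controllability of networks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] AIM Minimum Rank – Special Graphs Work Group, "Zero forcing sets and the minimum rank of graphs," *Linear Algebra Appl.*, vol. 428, 2008.

[4] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] N. Monshizadeh, M. K. Camlibel, and H. L. Trentelman, "Strong targeted controllability of dynamical networks," *IEEE Conf. Decision and Control*, 2015.

[6] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

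[7] S. S. Mousavi, M. Haeri, and M. Mesbahi, "On the structural and strong structural controllability of undirected networks," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[8] F. Goldberg and A. Berman, "Zero forcing for sign patterns," *Linear Algebra Appl.*, vol. 447, 2014.

[9] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Strong structural controllability of signed networks," *IEEE Conf. Decision and Control*, 2019.

[10] V. Klee, R. Ladner, and R. Manber, "Signsolvability revisited," *Linear Algebra Appl.*, vol. 59, 1984.

[11] R. A. Brualdi and B. L. Shader, *Matrices of Sign-Solvable Linear Systems*. Cambridge University Press, 1995.

[12] J. Matoušek, "A combinatorial proof of Kneser's conjecture," *Combinatorica*, vol. 24, 2004.

[13] P. Seymour and C. Thomassen, "Characterization of even directed graphs," *J. Combin. Theory Ser. B*, vol. 42, 1987.

[14] N. Robertson, P. D. Seymour, and R. Thomas, "Permanents, Pfaffian orientations, and even directed circuits," *Ann. of Math.*, vol. 150, 1999.

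[15] W. McCuaig, "Pólya's permanent problem," *Electron. J. Combin.*, vol. 11, 2004.

[16] B. Guenin and R. Thomas, "Packing directed circuits exactly," *Combinatorica*, vol. 31, 2011. Statement numbers refer to arXiv:1012.2749.

[17] M. Garlet Millani, R. Steiner, and S. Wiederrecht, "Colouring non-even digraphs," arXiv:1903.02872, 2019.

[18] B. Lindström, "A theorem on families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.

[19] J. Ai, G. Gutin, X. Liu, A. Yeo, and Y. Zhou, "Feedback vertex sets of digraphs with bounded maximum degree," arXiv:2512.01676, 2025.

[20] K. F. Benson et al., "Zero forcing and power domination for graph products," *Australas. J. Combin.*, vol. 70, 2018.
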